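# SPARSE SPIKE DECONVOLUTION WITH A LOCAL MINIMUM SCALE

Claude

*Autonomous unpublished manuscript*

ABSTRACT. Support recovery theorems for $l_1$ penalized deconvolution require signed spikes to be separated everywhere, so one thin bed voids them for a whole seismic trace. This paper proves that separation is needed only locally. Let the power spectrum of the wavelet be piecewise smooth and $C^{r-1}$, vanishing to finite order at least $r\ge1$ at its band edges and isolated zeros. Split a sampled reflectivity into sufficiently separated spikes and an arbitrary summable background, and let the penalty $\gamma$ dominate the noise. At every point where the background, weighted by the distance to the power $-(r+1)$, is below a fixed multiple of $\gamma$, the solution has no false spike and its error is $O(\gamma)$. The exponent is optimal when the order $r$ is attained at a band edge or by vanishing moments. An analogous theorem holds without a grid, for spikes above a multiple of $\gamma$ and for wavelets that are band-limited or have Gaussian-type spectra. On the grid, for summable wavelets, we also bound the error rate for Bernoulli reflectivities in Gaussian noise, uniformly in the trace length.

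## 1. SEISMIC TRACES WITH THIN BEDS

A processed seismic trace is commonly modelled by
$$Y=\psi\star R+W, \tag{1}$$
where $R$ is the reflectivity, $\psi$ the wavelet and $W$ a noise. Following Claerbout and Muir [8] and Santosa and Symes [18], one estimates $R$ by
$$f\in\arg\min_g\ \tfrac12\|Y-\psi\star g\|_2^2+\gamma\|g\|_1,\qquad \gamma>0. \tag{2}$$

Dossal and Mallat [11] asked why this works on seismic data. They proved that (2) finds the support of $R$ if the spikes stand above the noise and their minimum scale, the smallest distance between two of them, is large enough. Separation is also the basic hypothesis of the grid-free theory of Candès and Fernandez-Granda [7] and Duval and Peyré [12], and of its extension to Ricker wavelets [4].

Real reflectivities contain thin beds, and a long random reflectivity almost never has a large minimum scale. Treating the unresolved reflectors as noise forces $\gamma$ above their strongest response, which erases weak reflectors along the entire trace. To explain the success of (2), one must show that a failure in one place does not spread. This is not automatic. Each false spike changes the residual seen by its neighbours, and it can create another one further away.

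The results we know of do not control this propagation. The spike-by-spike bounds of [2, 13] assume global separation, and the local sparsity condition of [17] must hold at every location. Clusters have been treated for positive spikes [10], and for distant clusters with little internal cancellation [5]. The bounds of [3] on spikes lying outside a cluster concern minimax estimation rather than (2).

We choose a set $S$ of separated reflectors and call the rest of $R$ the *background*. Its influence at $x$ is measured by
$$b(x)=\sum_{t\notin S}\frac{|R(t)|}{(1+|t-x|)^{s}}, \tag{3}$$
where $s>1$ is an exponent of the wavelet, defined in Section 2. It equals 5 for the Ricker wavelet and for the filters tested in [11]. We shall prove that, if $\gamma$ dominates the noise, (2) has no false spike and has error $O(\gamma)$ at every $x$ where $b(x)\le c\gamma$. There is no other condition on the spacing, signs or size of the background. Section 4 applies this to random reflectivities, Section 5 removes the grid, and Section 6 shows that the exponent is optimal for wavelets such as these two.

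The depth axis is $\mathbb Z$ in Sections 3 and 4, $\mathbb R$ in Section 5, and either one in Sections 2 and 6. All signals are real, $\|\psi\|_2=1$, and $W$ is square integrable. The reflectivities $R$ and $f$ are summable sequences on $\mathbb Z$. On $\mathbb R$ they are finite measures, and $\|\cdot\|_1$ is the total variation. We write
$$\bar\psi(t)=\psi(-t),\qquad K=\bar\psi\star\psi,\qquad k=\hat K=|\hat\psi|^2 .$$
Solutions of (2) exist by weak-$*$ compactness, and our statements apply to all of them. They are characterized by
$$|\eta|\le1,\qquad \eta f=|f|,\qquad\text{where }\ \eta=\gamma^{-1}\bar\psi\star(Y-\psi\star f). \tag{4}$$
The constants $c,C>0$ depend only on $\psi$, on $s$, and on a margin $\kappa$ where one appears.

## 2. A WEIGHTED INEQUALITY FOR THE WAVELET

We say that $\psi$ has *order* $r$, an integer $r\ge1$, if the following conditions hold.

1. The function $k$ is $C^{r-1}$, and the frequency axis is a finite union of closed intervals on each of which $k$ is $C^\infty$.
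2. On each interval, either $k\equiv0$, or $k$ has finitely many zeros, each of finite multiplicity at least $r$.
3. If the depth axis is $\mathbb R$, then $k$ decays faster than every power, and $|k^{(l)}(\omega)|\le C_l|\omega|^lk(\omega)$ for large $|\omega|$ and all $l$.

The Ricker wavelet, for which $k$ is proportional to $\omega^4e^{-\omega^2}$, has order 4. So does the filter of [11], with $\hat\psi$ proportional to $\cos^2\omega$ on $[-\pi/2,\pi/2]$ and zero elsewhere. Every finitely supported filter on $\mathbb Z$ has an order.

We say that $\psi$ has *exponent* $s$ in either of two cases:

- $\psi$ has order $r$ and $s=r+1$;
- the axis is $\mathbb Z$, $1<s\le2$, and $K(t)=O(|t|^{-s})$.

The second case includes every filter with a $C^2$ Fourier transform. In both cases
$$|K(t)|\le C(1+|t|)^{-s}, \tag{5}$$
and on $\mathbb R$ each derivative of $K$ obeys such a bound. In the first case this holds because $k^{(r)}$, and on $\mathbb R$ each $(\omega^lk)^{(r)}$, has bounded variation.

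For a bounded positive weight $p$, define
$$[z]_p=\sum_tp(t)|z(t)|\ \text{ on }\mathbb Z,\qquad [z]_p=\sup\{\langle z,\varphi\rangle:\ |\varphi|,|\varphi'|,|\varphi''|\le p\}\ \text{ on }\mathbb R .$$
This quantity increases with $p$, and $[z]_p+[z]_q\le[z]_{p+q}$. Our main weights are
$$w_L(t)=(L+|t|)^{-s},\qquad L\ge1 .$$
If a family $(t_j)$ has a bounded number of points in each unit interval, then
$$\sum_jw_L(t_j)\le CL^{1-s},\qquad \sum_jw_L(t_j)(1+|t_j-t|)^{-s}\le Cw_L(t). \tag{6}$$
To see the second bound, note that $w_L(t_j)\le Cw_L(t)$ unless $|t|>L$ and $|t_j|<|t|/2$. In that case $(1+|t_j-t|)^{-s}\le Cw_L(t)$.

Global recovery proofs use the positivity of $\langle K\star z,z\rangle$. Inserting a weight destroys this positivity. The following lemma shows that the loss is quadratic in a weighted $l_1$ norm, with the same weight. Its proof borrows from the IMS localization formula [9] and from Gårding-type inequalities.

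**Lemma 1.** *Let $\psi$ have exponent $s$. There exist $L_0\ge1$ and $C$ such that, for each $L\ge L_0$, some continuous weight $\tilde w$ with $w_L/C\le\tilde w\le Cw_L$ satisfies*
$$\langle K\star z,\tilde wz\rangle\ge-C[z]_{w_L}^2\qquad\text{whenever }\|z\|_1<\infty .$$

*Proof.* First let the axis be $\mathbb Z$ and $s\le2$. Take $\tilde w=w_L=u^2$. Then
$$\langle K\star z,u^2z\rangle=\|\psi\star(uz)\|_2^2+\tfrac12\sum_{i,j}K(i-j)\,(u(i)-u(j))^2z(i)z(j).$$
Since $s/2\le1$, we have $|1/u(i)-1/u(j)|\le|i-j|^{s/2}$. Hence $(u(i)-u(j))^2\le w_L(i)w_L(j)|i-j|^s$, and (5) gives the result.

Now let $\psi$ have order $r=s-1$, and put $n=s+1$.

*Splitting the spectrum.* Let $\mathcal Z$ be a finite symmetric set containing the endpoints of the intervals and the isolated zeros of $k$. For $\zeta\in\mathcal Z$, let $P_\zeta$ be the Taylor polynomial of $k$ of degree $r-1$ at $\zeta$. It is zero if $k(\zeta)=0$. Fix a smooth even function $0\le\theta\le1$, equal to 1 on $[-1,1]$ and supported in $[-2,2]$. For small $\delta$, set
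$$k^\flat(\omega)=\sum_{\zeta\in\mathcal Z}(k-P_\zeta)(\omega)\,\theta\Big(\frac{\omega-\zeta}{\delta}\Big),\qquad k^\sharp=k-k^\flat,$$
and let $K=K^\flat+K^\sharp$ be the corresponding decomposition.

The function $k^\flat$ is $C^{r-1}$ and has $L^1$ norm $O(\delta^s)$. Its $r$-th derivative has total variation $O(1)$. Therefore
$$|K^\flat(t)|\le C(\delta^{-1}+|t|)^{-s}, \tag{7}$$
and on $\mathbb R$ the same bound holds for the first four derivatives of $K^\flat$.

The function $k^\sharp$ is smooth and nonnegative. For $1\le l\le n$ it satisfies
$$|\partial^lk^\sharp|\le C\delta^{-l}(k^\sharp+\rho),\qquad\text{with }\ \rho\ge0,\quad\int\rho(\omega)(1+|\omega|)^4\,d\omega\le C\delta^s. \tag{8}$$
Here $\rho=\delta^r$ within distance $2\delta$ of $\mathcal Z$. On $\mathbb R$ we also set $\rho=|\omega|^nk$ for $|\omega|>1/\delta$. Elsewhere $\rho=0$. There are three regions to check.

- Within $2\delta$ of a point $\zeta$ with $k(\zeta)=0$, we have $k^\sharp=(1-\theta)k$, whose $l$-th derivative is $O(\delta^{r-l})$.
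- Within $2\delta$ of a point $\zeta$ with $k(\zeta)>0$, we have $k^\sharp\ge k(\zeta)/2$, and the $l$-th derivative is $O(\delta^{-l})$.
- Elsewhere $k^\sharp=k$, and (8) follows from conditions 2 and 3.

*One scale.* Put
$$v_L(t)=(1+t^2/L^2)^{-n},\qquad p_L(t)=(1+|t|/L)^{-n},\qquad g=v_Lz,\qquad G_j=L^{-j}\hat g^{(j)} .$$
The function $\hat g$ has $2n$ bounded continuous derivatives, and $\hat z=(1-L^{-2}\partial^2)^n\hat g$. Integration by parts gives
$$2\pi\langle K^\sharp\star z,g\rangle=\sum_{j=0}^n\binom nj\sum_{i=0}^j\binom ji\int L^{i-j}(\partial^{j-i}k^\sharp)\,G_j\overline{G_i}.$$
The terms with $i=j$ add up to at least $\sum_j\int k^\sharp|G_j|^2$. If $\delta L\ge1$, then by (8) the other terms have total modulus at most
$$\frac{C_0}{\delta L}\sum_j\int(k^\sharp+\rho)|G_j|^2,$$
where $C_0\ge1$ does not depend on $\delta$ or $L$. Choose $\delta=C_0/L$, which is small when $L\ge L_0$. Then
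$$2\pi\langle K^\sharp\star z,g\rangle\ge-\sum_j\int\rho|G_j|^2 .$$
For $j\le n$, the function $(t/L)^jv_L$ and its first two derivatives are $O(p_L)$. Thus $|G_j(\omega)|\le C(1+|\omega|)^2[z]_{p_L}$. Since $L^{-s}p_L\le w_L$, we get
$$\langle K^\sharp\star z,v_Lz\rangle\ge-CL^{-s}[z]_{p_L}^2\ge-C[z]_{p_L}[z]_{w_L}.$$

For the other part, use $(L+|t-t'|)^{-s}\le(1+|t|/L)^sw_L(t')$. By (7),
$$|K^\flat\star z(t)|\le C(1+|t|/L)^s[z]_{w_L},$$
and on $\mathbb R$ two derivatives obey the same bound. So $v_L\cdot(K^\flat\star z)$, with two derivatives on $\mathbb R$, is bounded by $Cp_L[z]_{w_L}$. Pairing it with $z$ and adding the two parts gives
$$\langle K\star z,v_Lz\rangle\ge-C[z]_{p_L}[z]_{w_L}. \tag{9}$$

*All scales.* Let $L_j=2^jL$ and $\tilde w=\sum_{j\ge0}L_j^{-s}v_{L_j}$. Since $n>s$, both $\tilde w$ and $\sum_jL_j^{-s}p_{L_j}$ are comparable to $w_L$. Summing (9) and using $w_{L_j}\le w_L$ yields
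$$\langle K\star z,\tilde wz\rangle\ge-C[z]_{w_L}\sum_jL_j^{-s}[z]_{p_{L_j}}\ge-C[z]_{w_L}^2 .\qquad\square$$

We now compare two solutions of (2). Let $f_0$ be a solution for data $Y_0$, and let $f$ be a solution for $Y_0+\psi\star B$, where $\|B\|_1<\infty$. Denote their functions (4) by $\eta_0$ and $\eta$, and set
$$z=f-f_0-B,\qquad \beta=\gamma^{-1}\!\int w_1\,d|B|,\qquad A(L)=\gamma^{-1}[z]_{w_L}. \tag{10}$$
On $\mathbb Z$, integrals are sums. By definition,
$$\gamma(\eta-\eta_0)=-K\star z. \tag{11}$$
By (4), the measure $m=(\eta-\eta_0)(f-f_0)$ is nonnegative. Its total mass is a symmetrized form of the Bregman distance used in [6]. The next lemma localizes it, in the spirit of energy methods for free boundaries [1].

**Lemma 2.** *Let $\psi$ have exponent $s$.*

*(i) For $L\ge L_0$, one has $\gamma^{-1}\int w_L\,dm\le C(\beta+A(L)^2)$.*

*(ii) Suppose that $A(L)\le C_1(\epsilon+A(L)^2)$ for all $L\ge L_1\ge1$, where $0\le4C_1^2\epsilon<1$. Then $A(1)\le2C_1L_1^s\epsilon$.*

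*Proof.* By (11) and Lemma 1,
$$\gamma\int\tilde w\,dm=\gamma\langle\eta-\eta_0,\tilde wB\rangle-\langle K\star z,\tilde wz\rangle\le C\gamma^2(\beta+A(L)^2).$$
This proves (i).

For (ii), take $\epsilon'>\epsilon$ with $4C_1^2\epsilon'<1$. The hypothesis prevents $A$ from taking the value $2C_1\epsilon'$ on $[L_1,\infty)$. But $A$ is continuous, and $A(L)\le\gamma^{-1}L^{-s}\|z\|_1$ tends to 0. Hence $A(L_1)<2C_1\epsilon'$. Let $\epsilon'$ decrease to $\epsilon$ and use $w_1\le L_1^sw_{L_1}$. $\square$

We also need a theorem of Jaffard [15]: if an invertible operator on $l_2(\mathbb Z)$ has entries $O((1+|i-j|)^{-s})$ with $s>1$, then so does its inverse. It has the following uniform version.

**Lemma 3.** *Let $H\ge\kappa I$, with $\kappa>0$, be a finite symmetric matrix. Let its rows be attached to points $t_i$, with at most $M$ rows in any unit interval. If $s>1$ and $|H_{ij}|\le M(1+|t_i-t_j|)^{-s}$, then*
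$$|(H^{-1})_{ij}|\le C(s,\kappa,M)\,(1+|t_i-t_j|)^{-s}.$$

*Proof.* Take $M$ to be an integer, and give the rows distinct labels in $M\lfloor t_i\rfloor+\{0,\dots,M-1\}$. This changes $1+|t_i-t_j|$ by a bounded factor. If no uniform constant existed, we could translate a sequence of counterexamples into disjoint diagonal blocks and complete with the identity. The resulting operator would contradict Jaffard's theorem. $\square$

## 3. SPARSE SPIKE DECONVOLUTION WITH A BACKGROUND

For a finite set $S\subset\mathbb Z$, let $K_S=(K(i-j))_{i,j\in S}$ and $K_t=(K(i-t))_{i\in S}$. Given $0<\kappa<1$, call $S$ *$\kappa$-recoverable* if
$$K_S\ge\kappa I\qquad\text{and}\qquad\|K_S^{-1}K_t\|_1\le1-\kappa\quad\text{for all }t\notin S .$$
The second condition says that Tropp's exact recovery coefficient is at least $\kappa$. When that coefficient is negative, recovery fails for some signal on $S$, even with no background [19].

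Every set with a large minimum scale is recoverable, by the criterion of [11]. Indeed, if $S$ has minimum scale at least $\Delta$, then (5) gives
$$K_S\ge(1-C\Delta^{-s})I,\qquad\|K_S^{-1}K_t\|_1\le\frac{\max_{u\ne0}|K(u)|+C\Delta^{-s}}{1-C\Delta^{-s}} .$$
The maximum is less than 1, because no nontrivial translate of $\psi$ equals $\pm\psi$. We can thus fix $\Delta$ and $\kappa$, depending only on $\psi$, for which all these sets are $\kappa$-recoverable.

The next theorem shows that the usual condition on $S$, with any margin $\kappa$, also gives local recovery.

**Theorem 1.** *Let $\psi$ have exponent $s$ on $\mathbb Z$, and let $0<\kappa<1$. There exist $c$ and $C$ with the following property. Let $S$ be $\kappa$-recoverable, let $R\in l_1$ be arbitrary, and suppose that*
$$\|\bar\psi\star W\|_\infty\le\kappa\gamma/4. \tag{12}$$
*At every point $x$ where $b(x)\le c\gamma$, every solution of (2) satisfies*
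$$f(x)=0\quad\text{if }x\notin S,\qquad |f(x)-R(x)|\le C\gamma\quad\text{if }x\in S .$$

In particular, a reflector of $S$ at such a point is found with the right sign if its amplitude exceeds $C\gamma$. The constants do not depend on the length of the trace or on $\|R\|_1$. The algorithm does not use $S$, so one may choose a different set for each $x$.

*Proof.* Translate so that $x=0$. Put $B=R1_{S^c}$ and $Y_0=\psi\star(R1_S)+W$, so that $\beta=b(0)/\gamma$.

*Without the background.* This step is the argument of Fuchs [14] and Tropp [19]. Let $f_0$ minimize (2) for the data $Y_0$ among sequences supported in $S$. Define $\eta_0$ as in (4), and let $U=\bar\psi\star W$. On $S$, conditions (4) hold and
$$K_S(f_0-R)=U-\gamma\eta_0 .$$
Lemma 3 gives $|f_0-R|\le C\gamma$ on $S$. For $t\notin S$,
$$\gamma\eta_0(t)=U(t)-\langle K_S^{-1}K_t,(U-\gamma\eta_0)|_S\rangle,$$
and therefore
$$|\eta_0(t)|\le\kappa/4+(1-\kappa)(1+\kappa/4)\le1-\kappa/2. \tag{13}$$
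So $f_0$ solves the unrestricted problem for $Y_0$, and we may use (10). Write $h=f-f_0$ and $w=w_L$, with $L\ge L_0$.

*The error outside $S$.* By (13), $m\ge\frac\kappa2|h|$ outside $S$. Lemma 2(i) shows that $e=h1_{S^c}-B$ satisfies
$$[e]_w\le C\gamma(\beta+A(L)^2). \tag{14}$$

*The error on $S$.* Let $S'=\{i\in S:h(i)\neq0\}$. For $i\in S'$, the number $d_i=\gamma(\eta-\eta_0)(i)/h(i)$ is nonnegative because $m\ge0$. Since $z=h1_{S'}+e$, equation (11) reads
$$(K_{S'}+\operatorname{diag}d)\,h|_{S'}=-(K\star e)|_{S'} .$$
Let $E=\operatorname{diag}\big((1+d_i)^{-1/2}\big)$ and $H=E(K_{S'}+\operatorname{diag}d)E$. The matrix $H$ has unit diagonal, its entries are bounded by $|K(i-j)|$, and $H\ge\kappa I$. By Lemma 3,
$$(K_{S'}+\operatorname{diag}d)^{-1}=EH^{-1}E$$
has entries bounded by $C(1+|i-j|)^{-s}$, uniformly in $d$. Two applications of (6) give $[h1_S]_w\le C[e]_w$.

*Conclusion.* Together with (14), this proves
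$$A(L)\le C_1(\beta+A(L)^2)\qquad\text{for all }L\ge L_0 .$$
If $c$ is small, Lemma 2(ii) gives $[z]_{w_1}\le Cb(0)$. It follows that $|f(0)-f_0(0)|\le Cb(0)$, which settles the case $0\in S$. By (5) and (11), we also have $|\eta(0)-\eta_0(0)|\le Cb(0)/\gamma$. If $0\notin S$ and $c$ is small, (13) gives $|\eta(0)|<1$, and hence $f(0)=0$. $\square$

For a bounded reflectivity, the condition becomes a minimum scale in a window.

**Corollary 1.** *Let $\psi$ have exponent $s$ on $\mathbb Z$, take $\Delta$ and $\kappa$ as fixed above, and assume (12). Suppose that $R\in l_1$ has minimum scale at least $\Delta$ inside $[x-L,x+L]$, where*
$$L\ge C\,(\|R\|_\infty/\gamma)^{1/(s-1)}. \tag{15}$$
*Then $|f(x)-R(x)|\le C\gamma$, and $f(x)=0$ if $R(x)=0$.*

*Proof.* Take for $S$ the support of $R$ in the window. Then $b(x)\le C\|R\|_\infty L^{1-s}$, and Theorem 1 applies. $\square$

For a wavelet of order 4, the window grows only like the fourth root of the dynamic range.

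## 4. DECONVOLUTION OF RANDOM REFLECTIVITIES

Theorem 1 yields a bound on the number of errors that holds for every reflectivity and every noise. Given a constant $C_2$, call a sample $x$ *wrong* if $R(x)=0\ne f(x)$ or if $|f(x)-R(x)|>C_2\gamma$. Put
$$\phi(u)=\min(u,u^{1/s}).$$

**Theorem 2.** *Let $\psi\in l_1$ have exponent $s$ on $\mathbb Z$, and let $0<\kappa<1$. There exist $c$, $C$ and $C_2$ such that, for all $R\in l_1$, all $W\in l_2$ and every $\kappa$-recoverable subset $S$ of the support of $R$, the number of wrong samples is at most*
$$C\sum_{t\notin S}\phi\Big(\frac{|R(t)|}\gamma\Big)+\frac C{\gamma^2}\sum_t\big(|W(t)|-c\gamma\big)_+^2 .$$

*Proof.* We first turn the large values of the noise into background. Let $B'$ solve (2) with data $W$ and penalty $\gamma'=\kappa\gamma/4$. By (4), the noise $W'=W-\psi\star B'$ satisfies (12), and
$$\gamma'\|B'\|_1+\|\psi\star B'\|_2^2=\langle W,\psi\star B'\rangle .$$
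Write $W=W_0+V$, where $W_0$ is $W$ clipped at the level $\gamma'/(2\|\psi\|_1)$. The right side is at most
$$\tfrac12\gamma'\|B'\|_1+\|\psi\star B'\|_2^2+\tfrac14\|V\|_2^2 .$$
Thus $\|B'\|_1\le\|V\|_2^2/(2\gamma')$.

Apply Theorem 1 to $Y=\psi\star(R+B')+W'$, and let $g=|R|1_{S^c}+|B'|$. If $g\star w_1(x)\le c\gamma$, the theorem applies at $x$, and also $g(x)\le c\gamma$. Such a sample is not wrong. The number of the other samples is at most
$$\sum_x\sum_t\min\Big(1,\frac{g(t)}{c\gamma(1+|t-x|)^s}\Big)\le C\sum_t\phi\big(g(t)/\gamma\big).$$
We conclude using $\phi(u+v)\le\phi(u)+v$ and the bound on $\|B'\|_1$. $\square$

The same proof with a constant weight would give $|R(t)|/\gamma$ in place of $\phi(|R(t)|/\gamma)$. Locality reduces the cost of a strong unresolved reflector to the $s$-th root of this ratio.

Consider now the Bernoulli model of seismic deconvolution [16]. For $1\le t\le N$, the samples $R(t)$ are independent. Each is zero with probability $1-p$, and is otherwise distributed as a random variable $a$. The noise is Gaussian with mean zero and variance $\sigma^2$ on these samples. Both $R$ and $W$ vanish elsewhere.

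**Corollary 2.** *Let $\psi\in l_1$ have exponent $s$ on $\mathbb Z$, and let $\gamma\ge\sigma>0$. In this model, the expected number of wrong samples is at most*
$$CN\Big(p^2\,\mathbb E\big[(|a|/\gamma)^{1/s}\big]+e^{-c\gamma^2/\sigma^2}\Big).$$

*Proof.* Let $S$ be the set of reflectors that have no other reflector at distance less than $\Delta$. By independence,
$$\mathbb E\big[\phi(|R(t)|/\gamma)1_{t\notin S}\big]\le2\Delta p^2\,\mathbb E\big[(|a|/\gamma)^{1/s}\big].$$
Also $\mathbb E(|W(t)|-c\gamma)_+^2\le\sigma^2e^{-c^2\gamma^2/(2\sigma^2)}$. Take expectations in Theorem 2. $\square$

The trace has $pN$ reflectors on average. Take $\gamma$ to be a large multiple of $\sigma\sqrt{\log(2/p)}$. The expected number of wrong samples, divided by $pN$, is then at most $Cp\,(1+\mathbb E[(|a|/\gamma)^{1/s}])$, whatever $N$ is. In contrast, the probability that the trace has a global minimum scale of at least 2 is at most $(1-p^2)^{\lfloor N/2\rfloor}$.

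## 5. DECONVOLUTION WITHOUT A GRID

On $\mathbb R$, noise displaces the spikes, so exact recovery means one estimated spike for each true one. Duval and Peyré [12] showed that this is governed by a non-degeneracy condition on the dual function. We use a quantitative condition of the same kind.

Let a finite sum $f_0=\sum_jc_j\delta_{x_j}$ solve (2) for data $Y_0$, and let $d(t)$ be the distance from $t$ to $\{x_j\}$. For $0<\kappa\le1/4$, call $f_0$ *$\kappa$-regular* if:

1. $|x_i-x_j|\ge3\kappa$ for $i\ne j$, and $|c_j|\ge\kappa\gamma$;
2. $1-|\eta_0|\ge\kappa\min(1,d^2)$ and $|\eta_0''|\le1/\kappa$ everywhere, and $|\eta_0''|\ge\kappa$ where $d\le\kappa$;
3. the Gram matrix of all the functions $\psi(\cdot-x_j)$ and $-\psi'(\cdot-x_j)$ is at least $\kappa I$.

Write $\varepsilon_j=\operatorname{sign}c_j$ and $I_j=[x_j-\kappa,x_j+\kappa]$. The next lemma shows that every regular solution is locally stable under an arbitrary background.

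**Lemma 4.** *Let $\psi$ have order $r=s-1$ on $\mathbb R$, and let $f_0$ be $\kappa$-regular. With the notation (10), if $\beta\le c$ then $[z]_{w_1}\le C\gamma\sqrt\beta$.*

*Proof.* Let $L\ge L_0$, and write $w=w_L$, $A=A(L)$ and $\lambda_j=1-\varepsilon_j\eta(x_j)\ge0$. By (4),
$$m=(1-\eta_0\eta)|f|+\sum_j|c_j|\lambda_j\delta_{x_j}.$$
Regularity and Lemma 2(i) therefore give
$$D:=\gamma^{-1}\int w\min(1,d^2)\,d|f|+\sum_jw(x_j)\lambda_j\le C(\beta+A^2). \tag{16}$$

Set $\alpha_j=f(I_j)-c_j$ and $\alpha_j'=\int_{I_j}(t-x_j)\,df$, and define the distribution $e$ by
$$z=\sum_j(\alpha_j\delta_{x_j}-\alpha'_j\delta'_{x_j})+e .$$
Expanding a test function to first order on each $I_j$ shows that $[e]_w\le C\gamma(D+\beta)$.

For $y=z$ or $y=e$, for $l\le2$, and for any points with $|t_j-x_j|\le1$, we have
$$\sum_jw(x_j)\,|K^{(l)}\star y(t_j)|\le C[y]_w. \tag{17}$$
Indeed, the left side is $y$ tested against $\sum_j\pm w(x_j)K^{(l)}(t_j-\cdot)$. By (5) and (6), this function and two derivatives are $O(w)$.

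The values of $K\star(z-e)$ and of its derivative at the points $x_j$ are obtained by applying the Gram matrix to $(\alpha_j,\alpha_j')$. By (11),
$$|K\star z(x_j)|=\gamma\lambda_j,\qquad|K'\star z(x_j)|=\gamma|\eta'(x_j)| .$$
Lemma 3, (6) and (17) thus bound $\sum_jw(x_j)(|\alpha_j|+|\alpha_j'|)$. Adding $[e]_w$ gives
$$A\le C\Big(\beta+D+\sum_jw(x_j)|\eta'(x_j)|\Big). \tag{18}$$

It remains to bound the slopes. Let $M_j$ be the maximum of $|\eta''|$ on $[x_j-1,x_j+1]$. By (6), (11) and (17),
$$\sum_jw(x_j)M_j\le C(L^{1-s}+A).$$
For $0<\tau\le1$, the inequalities $\varepsilon_j\eta(x_j\pm\tau)\le1$ imply $|\eta'(x_j)|\le\lambda_j/\tau+\tau M_j/2$. So (18) gives
$$A\le C\big(\beta+D/\tau+\tau L^{1-s}+\tau A\big).$$
For $\tau$ below a fixed $\tau_0$, the last term is absorbed by the left side. Minimizing over such $\tau$ and using (16), we obtain for $\beta\le1$
$$A\le C\big(\beta+D+\sqrt{DL^{1-s}}\big)\le C\big(\sqrt\beta+A^2+L^{(1-s)/2}A\big).$$
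For $L$ above a fixed $L_1$, the last term is again absorbed. Lemma 2(ii) with $\epsilon=\sqrt\beta$ ends the proof. $\square$

A large minimum scale produces regular solutions, uniformly in the number of spikes.

**Lemma 5.** *Let $\psi$ have order $r$ on $\mathbb R$. There exist $\Delta,M,c,\kappa>0$ with the following property. Let $R_0=\sum_ja_j\delta_{t_j}$ be a finite sum with minimum scale at least $\Delta$ and $|a_j|\ge M\gamma$. Let $U=\bar\psi\star W$ satisfy $|U|,|U'|,|U''|\le c\gamma$. Then (2) has a $\kappa$-regular solution for $Y_0=\psi\star R_0+W$, with*
$$|c_j-a_j|\le2\gamma,\qquad |x_j-t_j|\le\gamma/|c_j| .$$

*Proof.* Put $\varepsilon_j=\operatorname{sign}a_j$. We look for
$$c_j=a_j+\gamma u_j,\qquad x_j=t_j+\gamma v_j/c_j,\qquad\text{with }|u_j|\le2,\ |v_j|\le1 .$$
For any such choice,
$$\gamma\eta_0=U+\sum_j\big(a_jK(\cdot-t_j)-c_jK(\cdot-x_j)\big).$$
The $j$-th term and two derivatives are $O(\gamma(1+|t-t_j|)^{-s})$. Let $\nu=c+M^{-1}+\Delta^{-s}$. On the set of points nearest to $t_j$, Taylor's formula gives
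$$\eta_0=-u_jK(\cdot-x_j)+v_jK'(\cdot-x_j)+O(\nu)\quad\text{in the }C^2\text{ norm}.$$
Recall that $K(0)=1$, $K'(0)=0$ and $K''(0)<0$. The continuous map
$$(u_j,v_j)_j\mapsto\big(u_j+\eta_0(x_j)-\varepsilon_j,\ v_j-\eta_0'(x_j)/K''(0)\big)_j=\big(-\varepsilon_j+O(\nu),\,O(\nu)\big)_j$$
sends the box into itself when $\nu$ is small. By Brouwer's theorem it has a fixed point.

At this point $\eta_0(x_j)=\varepsilon_j$ and $\eta_0'(x_j)=0$. Moreover $\eta_0=\varepsilon_jK(\cdot-x_j)+O(\nu)$ in $C^2$ on the points nearest to $t_j$. The function $K$ is strongly concave near 0, and $|K|$ is bounded away from 1 outside any neighbourhood of 0. For small $\nu$, this gives (4) and condition 2 with a fixed $\kappa$. Condition 1 is clear. Finally, the Gram matrix differs by $O(\Delta^{-s})$ in norm from the diagonal matrix with entries $1$ and $-K''(0)$, which gives condition 3. $\square$

**Theorem 3.** *Let $\psi$ have order $r$ on $\mathbb R$. There exist $\Delta$, $M$ and $c>0$, depending only on $\psi$ and $r$, with the following property. Let $R_0$ and $W$ satisfy the hypotheses of Lemma 5 with these constants. Let $R=R_0+B$, where $B$ is any finite measure, and suppose that*
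$$\int\frac{d|B|(t)}{(1+|t-x|)^{r+1}}\le c\gamma .$$
*Then every solution $f$ of (2) has these two properties.*

*(i) If $x=t_j$, the restriction of $f$ to $[x-1,x+1]$ is a single spike $a\delta_y$, with $|a-a_j|\le3\gamma$ and $|y-t_j|\le4\gamma/|a_j|$.*

*(ii) If $|x-t_j|\ge1$ for all $j$, then $x$ is not in the support of $f$.*

*Proof.* Take $f_0$ from Lemma 5, with $\Delta\ge4$ and $M\ge6$, so that $|x_j-t_j|\le1/4$. Translate $x$ to 0. By Lemma 4 and (11), $\eta-\eta_0$ and its first two derivatives are $O(\sqrt c)$ on $[-1,1]$. For small $c$, we therefore have $|\eta|<1$ at the points of $[-1,1]$ where $d\ge\kappa$. This proves (ii).

In case (i), we have $\varepsilon_j\eta_0''\le-\kappa$ and $\varepsilon_j\eta_0\ge1/2$ on $I_j$. Thus $\varepsilon_j\eta$ is strictly concave and positive there, and it reaches 1 at most once. Hence $f=a\delta_y$ on $[-1,1]$, with $y\in I_j$ and possibly $a=0$.

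Let $\varphi$ be smooth, supported in $[-1,1]$, and equal to 1 on $[-1/2,1/2]$, which contains $I_j$. Test $f-f_0=z+B$ against $\varphi$ and $(t-x_j)\varphi$. For small $c$, Lemma 4 gives
$$|a-c_j|\le\gamma,\qquad |a|\,|y-x_j|\le\gamma .$$
Both $|a|$ and $|c_j|$ are then at least $|a_j|/2$, and the bounds in (i) follow from Lemma 5. $\square$

## 6. BOUND ON THE RANGE OF INFLUENCE

To see whether the weight in (3) can be improved, we construct backgrounds that create false spikes far from every reflector. We consider two ways in which the order $r$ can be attained, with a constant $q>0$.

- **(a) A band edge:** $k(\omega_0+\xi)=q\,\xi_+^r+o(|\xi|^r)$ at some frequency $\omega_0$.
- **(b) Vanishing moments:** $r$ is even and $k(\xi)=q\,\xi^r+o(|\xi|^r)$. In this case we put $\omega_0=0$.

The filter of [11] satisfies (a), and the Ricker wavelet satisfies (b), both with $r=4$.

**Theorem 4.** *Let $\psi$ have order $r$ on $\mathbb Z$ or $\mathbb R$, and assume (a) or (b). There exists $C$ with the following property. For every $\gamma>0$ and every large $L$, there is a function $R$, supported in $L\le|t|\le CL$, with $\|R\|_\infty\le C\gamma L^r$, such that for $W=0$ the support of every solution of (2) meets $[-L/2,L/2]$. In case (b), the solution has total variation at least $\gamma L^{r+1}/C$ on this interval.*

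*Proof.* Let $Q(\xi)=q\xi_+^r$ in case (a), and $Q(\xi)=q\xi^r$ in case (b). For $Z\in C_c^\infty(\mathbb R)$, define
$$Z_L(t)=L^re^{i\omega_0t}Z(t/L),\qquad \widehat{F_Z}=Q\hat Z .$$
On either axis, with $k$ extended periodically for $\mathbb Z$,
$$K\star Z_L(t)=\frac{e^{i\omega_0t}}{2\pi}\int_{\mathbb R}L^rk(\omega_0+\xi/L)\,\hat Z(\xi)\,e^{i\xi t/L}\,d\xi .$$
The factor $L^rk(\omega_0+\xi/L)$ is at most $C|\xi|^r$ and tends to $Q(\xi)$. By dominated convergence, as $L\to\infty$,
$$K\star Z_L(t)=e^{i\omega_0t}F_Z(t/L)+o(1),\quad\text{uniformly in }t. \tag{19}$$

*Case (a).* We claim that
$$F_*(y)=(1-4iy)^{-2}=\int_0^\infty\xi e^{-\xi}e^{4i\xi y}\,d\xi$$
is a uniform limit of functions $F_Z$ with $Z$ supported outside $[-1,1]$.

Let a finite complex measure $\mu$ annihilate all these $F_Z$, and put $\check\mu(\xi)=\int e^{i\xi y}d\mu(y)$. The Fourier transform of the tempered distribution $Q\check\mu$ is then supported in $[-1,1]$. So $Q\check\mu$ extends to an entire function. It vanishes for $\xi<0$, hence everywhere. Thus $\check\mu=0$ on $(0,\infty)$, and $\mu$ annihilates $F_*$. The Hahn–Banach theorem in $C_0(\mathbb R)$ proves the claim.

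Fix such a $Z$ with $\|F_Z-F_*\|_\infty<1/10$, and let $g=\operatorname{Re}Z_L$. We have $F_*(0)=1$, and $|F_*(y)|\le1/5$ for $|y|\ge1/2$. For large $L$, (19) gives
$$K\star g(0)\ge4/5,\qquad |K\star g(t)|\le2/5\quad\text{for }|t|\ge L/2 .$$
Put $\lambda_0=\gamma/\|K\star g\|_\infty$, and take $R=\lambda g$ with $\lambda$ slightly larger than $\lambda_0$. By (4), zero is not a solution. Any solution satisfies
$$\langle Y-\psi\star f,\psi\star f\rangle=\gamma\|f\|_1\ge(\lambda_0/\lambda)\langle Y,\psi\star f\rangle .$$
It follows that $\|K\star f\|_\infty\le\|\psi\star f\|_2\le(1-\lambda_0/\lambda)\|Y\|_2$. If $\lambda$ is close enough to $\lambda_0$, then $|\eta|<1$ for $|t|\ge L/2$. So $f$ is nonzero and supported in $[-L/2,L/2]$.

*Case (b).* Here $F_Z=q(-1)^{r/2}Z^{(r)}$. There is a real $Z\in C_c^\infty$ such that
$$|F_Z|\le1\text{ on }\mathbb R,\qquad F_Z=-1\ \text{ and }\ Z>0\ \text{ on }[-1,1].$$
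To construct it, solve $q(-1)^{r/2}Z_0^{(r)}=-\theta$, with $\theta$ as in Lemma 1, and add a constant so that $Z_0>0$ on $[-1,1]$. On each side of $[-2,2]$, $Z_0$ is a polynomial of degree less than $r$. Hence $Z=Z_0\,\theta(\cdot/T)$ works for large $T$.

Set
$$f_0=\gamma Z_L1_{[-L,L]},\qquad R=f_0-\gamma Z_L,\qquad\eta_0=\gamma^{-1}K\star(R-f_0)=-K\star Z_L .$$
By (19), $|\eta_0|\le1+o(1)$ everywhere. Also $\eta_0=1+o(1)$ on $[-L,L]$, where $f_0>0$.

Let $f$ be a solution, and recall that $s=r+1$. Comparing the objective in (2) at $f$ and at $f_0$ gives $\|f\|_1=O(\gamma L^s)$. Consequently
$$\|\psi\star(f-f_0)\|_2^2=\gamma\langle\eta_0-\eta,f-f_0\rangle\le o(1)\,\gamma\,(\|f\|_1+\|f_0\|_1)=o(\gamma^2L^s).$$
Take a real $\chi\in C_c^\infty(-1/2,1/2)$ with integral 1. By (19), $\|\psi\star\chi_L\|_2^2=O(L^s)$. The Cauchy–Schwarz inequality gives $\langle K\star\chi_L,f-f_0\rangle=o(\gamma L^s)$. Using (19) once more,
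$$\langle F_\chi(\cdot/L),f\rangle=\gamma L^s\Big(\int F_\chi Z+o(1)\Big)=\gamma L^s\Big(\int\chi F_Z+o(1)\Big)=-\gamma L^s(1+o(1)).$$
Since $F_\chi$ is bounded and supported in $[-1/2,1/2]$, the result follows. $\square$

Under (a) or (b), Theorems 1 and 3 become false if the weight $(1+|t|)^{-r-1}$ is replaced by any weight that is $o(|t|^{-r-1})$. Indeed, with $S$ empty, the reweighted background at the false spike of Theorem 4 would be $o(\gamma)$. The same examples show that the window (15), of size $(\|R\|_\infty/\gamma)^{1/r}$, is optimal up to a constant.

Case (b) includes finitely supported filters. For them, distant reflectors do not interact at all in the data, and the long range comes entirely from the minimization.

We have not optimized the constants, or the scale $\Delta$ of Theorem 3. We also do not claim that the exponent is optimal when the order is limited by a corner at which $k>0$, as for a trapezoidal spectrum. For the wavelets of Theorem 4, the order to which the spectrum vanishes determines, up to a constant, how far the errors of a sparse spike deconvolution can travel.

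## REFERENCES

[1] S.N. Antontsev, J.I. Díaz and S. Shmarev. *Energy Methods for Free Boundary Problems*. Birkhäuser, 2002.

[2] J.-M. Azaïs, Y. de Castro and F. Gamboa. Spike detection from inaccurate samplings. *Appl. Comput. Harmon. Anal.*, 38, 2015.

[3] D. Batenkov, G. Goldman and Y. Yomdin. Super-resolution of near-colliding point sources. *Inf. Inference*, 10, 2021.

[4] B. Bernstein and C. Fernandez-Granda. Deconvolution of point sources: a sampling theorem and robustness guarantees. *Comm. Pure Appl. Math.*, 72, 2019.

[5] L. Borcea and I. Kocyigit. Resolution analysis of imaging with $\ell_1$ optimization. *SIAM J. Imaging Sci.*, 8, 2015.

[6] M. Burger and S. Osher. Convergence rates of convex variational regularization. *Inverse Problems*, 20, 2004.

[7] E.J. Candès and C. Fernandez-Granda. Towards a mathematical theory of super-resolution. *Comm. Pure Appl. Math.*, 67, 2014.

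[8] J.F. Claerbout and F. Muir. Robust modeling with erratic data. *Geophysics*, 38, 1973.

[9] H.L. Cycon, R.G. Froese, W. Kirsch and B. Simon. *Schrödinger Operators*. Springer, 1987.

[10] Q. Denoyelle, V. Duval and G. Peyré. Support recovery for sparse deconvolution of positive measures. arXiv:1506.08264, 2015.

[11] C. Dossal and S. Mallat. Sparse spike deconvolution with minimum scale. *Proc. SPARS*, 2005.

[12] V. Duval and G. Peyré. Exact support recovery for sparse spikes deconvolution. *Found. Comput. Math.*, 15, 2015.

[13] C. Fernandez-Granda. Support detection in super-resolution. *Proc. SampTA*, 2013.

[14] J.-J. Fuchs. Recovery of exact sparse representations in the presence of bounded noise. *IEEE Trans. Inform. Theory*, 51, 2005.

[15] S. Jaffard. Propriétés des matrices « bien localisées » près de leur diagonale et quelques applications. *Ann. Inst. H. Poincaré Anal. Non Linéaire*, 7, 1990.

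[16] J. Kormylo and J.M. Mendel. Maximum likelihood detection and estimation of Bernoulli–Gaussian processes. *IEEE Trans. Inform. Theory*, 28, 1982.

[17] V. Papyan, J. Sulam and M. Elad. Working locally thinking globally: theoretical guarantees for convolutional sparse coding. *IEEE Trans. Signal Process.*, 65, 2017.

[18] F. Santosa and W.W. Symes. Linear inversion of band-limited reflection seismograms. *SIAM J. Sci. Statist. Comput.*, 7, 1986.

[19] J.A. Tropp. Just relax: convex programming methods for identifying sparse signals in noise. *IEEE Trans. Inform. Theory*, 52, 2006.
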